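\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem}{Remark}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Number of Estimators for Stochastic Linear Bandits\\ with Heavy-Tailed Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for finite-armed linear bandits whose payoffs have only $1+\epsilon$ moments, where $\epsilon\in(0,1]$. With sub-Gaussian payoffs, one ridge estimator gives intervals of optimal width. With heavy tails, the median of means algorithm of Xue, Wang, Wang and Zhang keeps $\Theta(\ln(1/\delta))$ estimators and chooses among them arm by arm, where $\delta$ is the failure probability of one interval. We prove that this many are necessary in high dimension. More generally, intervals that are $\kappa$ times wider than optimal need $\Theta(\lceil\epsilon\ln(1/\delta)/\ln\kappa\rceil)$ estimators. The lower bound allows arbitrary estimators, and it holds whether their predictions are combined by an arbitrary function or the best one is chosen by an oracle. Up to logarithmic factors, keeping only $m$ estimators in dimension $d$ widens the intervals by exactly $\min\{\delta^{-1/m},\sqrt d\}^{\frac{\epsilon}{1+\epsilon}}$. The $\widetilde O(d^{\frac12}T^{\frac1{1+\epsilon}})$ regret of the master algorithm built on these intervals grows by the same factor.
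\end{abstract}

\section{Introduction}
Stochastic linear bandits (SLB) model repeated decisions with side information. In round $t\le T$, a learner sees contexts $x_{t,1},\ldots,x_{t,K}\in\R^d$, plays an arm $a_t$, and receives a payoff with mean $x_{t,a_t}^\top\theta_*$ for an unknown vector $\theta_*$. Its regret is
\[
R(T)=\sum_{t=1}^T\Big(\max_a x_{t,a}^\top\theta_*-x_{t,a_t}^\top\theta_*\Big).
\]
For bounded payoffs, regret $\widetilde O(\sqrt{dT})$ is attained by a design with two layers \citep{Auer02,Chu11}. A \emph{basic algorithm} turns independent payoffs into a confidence interval for each arm, and a \emph{master algorithm} uses these intervals to choose arms while keeping the payoffs independent. The basic algorithm needs only one estimator of $\theta_*$, which serves every arm.

\citet{Xue20} carried this design over to payoffs with bounded $1+\epsilon$ moments and obtained regret $\widetilde O(d^{\frac12}T^{\frac1{1+\epsilon}})$. Their main idea is to let the estimator depend on the arm. Their basic algorithm BMM keeps $\Theta(\ln(1/\delta))$ estimators, where $\delta$, roughly $1/(KT)$, is the failure probability of one interval. For each arm it uses the estimator with the median prediction. Their other basic algorithm, BTC, recomputes an estimator from the whole history for each arm. They conjectured that such adaptation to the contexts is beneficial, and illustrated this with two prescribed estimators in the plane. The illustration leaves open whether a few better estimators would do equally well. \citet{Xue23} later treated the number of estimators as a cost to be reduced, but their one-estimator algorithms have regret $\widetilde O(dT^{\frac1{1+\epsilon}})$. This raises the question of how far the number of estimators in BMM can be lowered without widening its intervals.

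We answer this question up to a constant factor. Our contributions are the following.
\begin{itemize}
\item We prove a lower bound on the width of intervals formed from any $m$ estimators (Theorem~\ref{thm:width}). It covers every function that combines their predictions and every rule that selects one of them. Up to logarithmic factors, the width exceeds the unrestricted optimum by $\min\{\delta^{-1/m},\sqrt d\}^{\frac{\epsilon}{1+\epsilon}}$, and we give algorithms that match this.
\item We show that in high dimension $\Theta(\lceil\epsilon\ln(1/\delta)/\ln\kappa\rceil)$ estimators are necessary and sufficient for intervals that are $\kappa$ times wider than optimal (Theorem~\ref{thm:number}). For each fixed $\epsilon$, the number of estimators in BMM is therefore optimal up to a constant factor.
\item We determine, up to logarithmic factors, the best regret of the master algorithm when its intervals are valid and come from $m$ estimators (Theorems~\ref{thm:upper} and~\ref{thm:regret}). For finite variance, any fixed $m$ and large $T$, it is $\widetilde\Theta(d^{3/4}\sqrt T)$.
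\end{itemize}

\section{Related Work}
We review the work on heavy-tailed bandits first, and then the relevant results on estimation. The Euclidean norm is $\norm{\cdot}$, and $\norm{x}_M=\sqrt{x^\top Mx}$.

\subsection{Bandit Learning with Heavy-Tailed Payoffs}
\citet{Bubeck13} brought truncation and median of means to multi-armed bandits. \citet{Medina16} and \citet{Shao18} applied both tools to SLB, and the latter reached regret $\widetilde O(dT^{\frac1{1+\epsilon}})$. These algorithms center all the intervals of a round at one estimator. \citet{Xue20} saved a factor $\sqrt d$ for finitely many arms with estimators that depend on the arm. \citet{Xue23} gave two online algorithms that keep one estimator, one based on truncation and the other for symmetric noise.

\citet{Tajdini25} improved both the upper and the lower regret bounds for a fixed arm set. They estimate each arm separately and then fit one vector to these estimates, which is possible because the arms are known beforehand. In our setting the estimators are computed before the new contexts arrive. The regret lower bounds in this line of work do not involve the number of estimators.

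\subsection{Estimation with Heavy-Tailed Samples}
From $n$ samples, a scalar mean can be estimated with error of order $(\ln(1/\delta)/n)^{\frac\epsilon{1+\epsilon}}$ and no better \citep{Bubeck13,Devroye16}. For regression in a fixed norm, the blocks of median of means can be merged into one vector \citep{Hsu16}, and one vector attains the optimal rate under weak moments \citep{Tajdini26}. \citet{Lugosi20} bound the error of one vector in all directions simultaneously, so their bound contains a term that grows with the dimension. We need accuracy for one context at a time, with no such term.

Three kinds of negative results are close to ours. \citet{Mourtada22} show that nonlinear predictors are needed in random-design regression with unrestricted covariates. Our design is fixed and orthogonal. \citet{AdenAli26} prove lower bounds for coordinate-wise median of means with few or many blocks, which concern that particular estimator. Test-point bounds for list estimation \citep{List26} measure the distance from the parameter to the nearest candidate, whereas here the candidate may change with the context. To our knowledge, there is no earlier lower bound on how many estimators are needed when they may be computed in any way.

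\section{Algorithms}
This section defines the class of basic algorithms that we study and states what it can achieve. All proofs are in Section~\ref{sec:analysis}. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/e]$ and
\[
p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon},\qquad L=\ln\frac1\delta,\qquad \rho_n=n^{\frac12-\frac1q}=n^{\frac{1-\epsilon}{2(1+\epsilon)}}.
\]
Constants, including those hidden in $O$, $\Omega$ and $\Theta$, are absolute unless we say otherwise.

\subsection{Basic Algorithms}
An \emph{instance of size $n$} consists of at most $n$ fixed contexts $x_\tau$ and a vector $\theta_*$, all in the unit ball of $\R^d$, together with independent payoffs $r_\tau$ such that
\[
\E[r_\tau]=x_\tau^\top\theta_*,\qquad \E[|r_\tau|^{p}]\le1 .
\]
We write $A=I_d+\sum_\tau x_\tau x_\tau^\top$.

\begin{defn}
An \emph{$m$-estimator predictor} computes vectors $\hat\theta^1,\ldots,\hat\theta^m\in\R^d$ in any way from the pairs $(x_\tau,r_\tau)$ and its own random bits. Given a new context $x$, it outputs a number $\hat r(x)$ by one of two kinds of rule.
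\begin{itemize}
\item \emph{Selection:} $\hat r(x)=x^\top\hat\theta^j$, where $j$ may depend on $x$, the data and the random bits.
\item \emph{Aggregation:} $\hat r(x)=F(x^\top\hat\theta^1,\ldots,x^\top\hat\theta^m)$, where the function $F$ may depend on the data and the random bits.
\end{itemize}
All maps are assumed measurable. The predictor is \emph{$(n,\alpha,\delta)$-valid} if, for every instance of size $n$ and every fixed $x$ in the unit ball,
\[
\PP\left\{|\hat r(x)-x^\top\theta_*|>\alpha\norm{x}_{A^{-1}}\right\}\le\delta .
\]
\end{defn}

Validity is the guarantee that \citet{Xue20} prove for each arm in their Propositions 1 and 2. With no limit on $m$, the optimal multiplier is $\alpha=\Theta(\rho_nL^{1/q})$ for $n\ge L$, as in the scalar case. BMM attains it on the designs that it generates. Indeed, it plays each of $t$ contexts $m=\Theta(L)$ times, so that $n=mt$, and in our normalization its multiplier is $O(\sqrt m\rho_t)=O(\rho_nL^{1/q})$. We always use the lower median, which is both a selection rule and an aggregation rule.

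\subsubsection{Median of Means}
Algorithm~\ref{alg:split} is a variant of BMM that works for every $m$ and does not replay arms. It truncates the payoffs and splits them into groups at random. Half of the groups are left unused, which keeps the other half nearly independent.

\begin{algorithm}[t]
\caption{Basic algorithm through random splitting}
\label{alg:split}
\begin{algorithmic}[1]
\Require integers $m,n\ge1$, a number $\Gamma\ge m$, and the pairs $(x_\tau,r_\tau)$
\Ensure $\hat\theta^1,\ldots,\hat\theta^m$
\State If $\Gamma>n$, return $m$ zero vectors
\State $B\gets(n/\Gamma)^{1/p}$ and $\bar r_\tau\gets r_\tau\ind\{|r_\tau|\le B\}$ for every $\tau$
\State Draw labels $J_\tau$ independently and uniformly from $\{1,\ldots,2m\}$
\State $\hat\theta^j\gets2mA^{-1}\sum_{\tau:J_\tau=j}\bar r_\tau x_\tau$ for $j=1,\ldots,m$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:split}
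The estimators of Algorithm~\ref{alg:split} have the following properties.
\begin{enumerate}
\item[(i)] If $\Gamma=4m(2/\delta)^{2/m}$, the median of their predictions is $(n,6\rho_n\Gamma^{1/q},\delta)$-valid.
\item[(ii)] If $\Gamma=m(4/\delta)^{1/m}$, some selection rule is $(n,72\rho_n\Gamma^{1/q},\delta)$-valid.
\end{enumerate}
\end{prop}

\begin{rem}
Part (i) gives the optimal width at $m=\lceil L\rceil$. The rule in part (ii) goes back to the data for each context, so it saves no computation. Its purpose is to show that the exponent $1/m$ in our lower bound is exact.
\end{rem}

\subsubsection{Truncation}
When $\delta^{-1/m}$ is much larger than $\sqrt d$, it is better to keep a single estimator. We use the truncation rule of \citet{Xue23} with a different threshold:
\begin{equation}\label{eq:single}
\hat\theta=A^{-1}\sum_\tau r_\tau x_\tau\ind\left\{\norm{x_\tau}_{A^{-1}}|r_\tau|\le H\right\},\qquad H=\rho_nd^{\frac1{2q}} .
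\end{equation}

\begin{prop}\label{prop:single}
The predictor $x^\top\hat\theta$ defined by \eqref{eq:single} is $(n,5H\ln(2/\delta),\delta)$-valid.
\end{prop}

\subsection{Master Algorithm}
We use the master algorithm of \citet{Xue20} without change. It keeps a separate sample for each of $S=\lfloor\ln T\rfloor$ stages. A round begins at stage $s=1$ with all arms active. The basic algorithm is run on the sample of stage $s$, whose matrix we denote by $A$. It gives each active arm a width $\alpha_t\norm{x_{t,a}}_{A^{-1}}$ and an upper bound equal to $\hat r(x_{t,a})$ plus the width. Then one of three things happens.
\begin{enumerate}
\item If all widths are at most $1/\sqrt T$, the arm with the largest upper bound is played.
\item Otherwise, if some width exceeds $2^{-s}$, such an arm is played and the result joins the sample of stage $s$.
\item Otherwise, the arms whose upper bounds are more than $2^{1-s}$ below the largest are dropped, and the round moves to stage $s+1$.
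\end{enumerate}

Fix $\delta_0\in(0,1/2]$ and let $\delta=\delta_0/(KT\ln T)$. We say that the master algorithm \emph{runs with $m$ estimators} if its basic algorithm in round $t$ is an $m$-estimator predictor that is $(t,\alpha_t,\delta)$-valid and uses fresh random bits in every call. The contexts are fixed before play begins, and the payoffs are independent with $p$-th moments at most one.

\begin{thm}\label{thm:upper}
For every $m\ge1$, the master algorithm can be run with $m$ estimators so that, with probability at least $1-\delta_0$,
\[
R(T)=O\left(\min\left\{\big(m\delta^{-1/m}\big)^{\frac1q},\ Ld^{\frac1{2q}}\right\}d^{\frac12}T^{\frac1{1+\epsilon}}\ln T\right).
\]
\end{thm}

\section{Lower Bound}
Our main result shows that no other way of computing or combining $m$ estimators does substantially better.

\begin{thm}\label{thm:width}
There are constants $c\in(0,1)$ and $C>0$ with the following property. Let $1\le b\le m\le L/40$ with $b$ and $m$ integers, let $d\ge Cm^2$, and let $n\ge d^{(q+1)/2}$. Every $(n,\alpha,\delta)$-valid $m$-estimator predictor satisfies
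\[
\alpha\ge c\,\rho_n\min\left\{b\,\delta^{-\frac1{m+b-1}},\ \sqrt{\frac{bd}{m}}\right\}^{\frac1q}.
\]
This remains true for selection rules that know $\theta_*$.
\end{thm}

\begin{rem}
Taking $b=1$ and comparing with Propositions~\ref{prop:split} and~\ref{prop:single}, the best multiplier is
\[
\rho_n\min\{\delta^{-1/m},\sqrt d\}^{\frac\epsilon{1+\epsilon}}
\]
up to a factor polynomial in $L$. The proof uses a single design, in which each standard basis vector is repeated $\lfloor n/d\rfloor$ times. Its payoffs have both raw and central $p$-th moments at most one. The bound therefore applies under either moment condition of \citet{Xue20}, and also to algorithms that replay arms as BMM does.
\end{rem}

The choice $b=m$ loses no power of $m$, and it determines the number of estimators up to a constant factor.

\begin{thm}\label{thm:number}
There is a constant $C_1$ with the following property. Let $n\ge d^{(q+1)/2}$ and $C_1\le\kappa\le(\sqrt d/L)^{1/q}/C_1$. The smallest $m$ for which some $m$-estimator predictor is $(n,\kappa\rho_nL^{1/q},\delta)$-valid is
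\[
\Theta\left(\left\lceil\frac{\epsilon\ln(1/\delta)}{\ln\kappa}\right\rceil\right),
\]
and this order is attained by the median.
\end{thm}

\begin{rem}
Fix $\epsilon$ and let $d$ be at least a large multiple of $L^2$. Then every predictor whose intervals are as narrow as those of BMM needs a constant fraction of its estimators. The upper limit on $\kappa$ is right up to a factor $O(L)$, because one estimator suffices beyond that point by Proposition~\ref{prop:single}. The requirement is caused by the heavy tails. For sub-Gaussian noise the ridge estimator alone has $\alpha=O(\sqrt L)$, whereas under finite variance the same width takes $\Theta(L)$ estimators.
\end{rem}

\begin{thm}\label{thm:regret}
There is a constant $C_2$ with the following property. Let $K\ge2$, $\delta=\delta_0/(KT\ln T)$, $m\le L/40$, $d\ge C_2m^2$ and $T\ge d^{q+1}$. Whenever the master algorithm runs with $m$ estimators, there is a bandit problem on which
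\[
\E[R(T)]=\Omega\left(\min\left\{\delta^{-1/m},\sqrt{d/m}\right\}^{\frac1q}d^{\frac12}T^{\frac1{1+\epsilon}}\right).
\]
\end{thm}

\begin{rem}
This matches Theorem~\ref{thm:upper} up to logarithmic factors. For fixed $m$ and $KT\ge d^{m/2}$, the power of $d$ rises from $\frac12$ to $\frac{1+2\epsilon}{2(1+\epsilon)}$. Theorem~\ref{thm:regret} concerns the master algorithm with valid intervals. It is not a minimax bound over all bandit algorithms, and it does not cover algorithms that tolerate invalid intervals.
\end{rem}

\section{Analysis}\label{sec:analysis}
The upper bounds use standard concentration inequalities, and most of this section is devoted to Theorem~\ref{thm:width}. In the two propositions we may scale $x$ so that $\norm{x}_{A^{-1}}=1$. Put $\beta_\tau=x^\top A^{-1}x_\tau$. Since $x^\top\theta_*=\sum_\tau\beta_\tau\E[r_\tau]+x^\top A^{-1}\theta_*$, we have, as in \citet{Chu11},
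\begin{equation}\label{eq:beta}
\sum_\tau\beta_\tau^2\le1,\qquad\Big|x^\top\theta_*-\sum_\tau\beta_\tau\E[r_\tau]\Big|\le1 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:split}}
Let $U=\rho_n\Gamma^{1/q}$. If $\Gamma>n$, then $|x^\top\theta_*|\le\norm x\le\sqrt{n+1}\le2U$ and the zero vector suffices. So assume $\Gamma\le n$, which gives $U\ge\sqrt\Gamma\ge1$. In both parts we have $\Gamma\ge m(4/\delta)^{1/m}\ge m+\ln(4/\delta)$.

The moment condition gives $|\E[\bar r_\tau]|\le1$, $|\E[\bar r_\tau]-\E[r_\tau]|\le B^{-\epsilon}$ and $\E[\bar r_\tau^2]\le B^{1-\epsilon}=U^2/\Gamma$. By \eqref{eq:beta}, the number $\bar M=\sum_\tau\beta_\tau\E[\bar r_\tau]$ is within $1+\sqrt nB^{-\epsilon}=1+U$ of $x^\top\theta_*$.

Condition on the members and payoffs of groups $1,\ldots,j-1$. Each remaining index joins group $j$ independently with probability $1/(2m-j+1)\le1/m$. Hence $x^\top\hat\theta^j$ has conditional variance at most $4mU^2/\Gamma$ and conditional mean
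\[
M_j=\frac{2m}{2m-j+1}\sum_\tau\beta_\tau\E[\bar r_\tau]\,\ind\{J_\tau\ge j\}.
\]
Call group $j$ \emph{bad} if $|x^\top\hat\theta^j-M_j|>2U$. By Chebyshev's inequality this has conditional probability at most $m/\Gamma$. So any $i$ given groups are all bad with probability at most $(m/\Gamma)^i$.

The variable $M_j$ has mean $\bar M$, and it is a sum of independent terms whose ranges have lengths at most $2|\beta_\tau|$. By Hoeffding's inequality, $|M_j-\bar M|\le\sqrt{2\Gamma}$ for all $j$, except with probability $2me^{-\Gamma}\le\delta/4$. When this holds, every group that is not bad has error at most $2U+\sqrt{2\Gamma}+1+U\le6U$.

For (i), at least half of the groups are bad with probability at most $2^m(m/\Gamma)^{m/2}=\delta/2$. Otherwise the median has error at most $6U$.

For (ii), all groups are bad with probability at most $(m/\Gamma)^m=\delta/4$. Compute a reference value from part (i) with $\lceil\ln(4/\delta)\rceil\le\Gamma$ estimators and failure probability $\delta/2$. Its error is at most $6\rho_n(4e^2\Gamma)^{1/q}\le12eU$. Select the prediction nearest to this value. With probability at least $1-\delta$, its error is at most $6U+24eU\le72U$. \hfill$\blacksquare$

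\subsection{Proof of Proposition~\ref{prop:single}}
Let $\phi_\tau=\norm{x_\tau}_{A^{-1}}$, so that $|\beta_\tau|\le\phi_\tau$ and $\sum_\tau\phi_\tau^2\le d$. Note that $H^p=d^{\epsilon/2}n^{(1-\epsilon)/2}$. By the Cauchy--Schwarz and H\"older inequalities, truncation changes the mean of $\sum_\tau\beta_\tau r_\tau$ by at most
\[
\sum_\tau|\beta_\tau|(\phi_\tau/H)^\epsilon\le H^{-\epsilon}\Big(\sum_\tau\phi_\tau^{2\epsilon}\Big)^{1/2}\le H^{-\epsilon}d^{\epsilon/2}n^{(1-\epsilon)/2}=H .
\]
The truncated terms are independent and bounded by $H$. Their second moments sum to at most $H^{1-\epsilon}\sum_\tau|\beta_\tau|^p\le H^{1-\epsilon}n^{(1-\epsilon)/2}\le H^2$. Let $L'=\ln(2/\delta)$. By Bernstein's inequality and \eqref{eq:beta}, with probability at least $1-\delta$ the error is at most $1+H+H(\sqrt{2L'}+4L'/3)\le5HL'$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}
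We use two known properties of the master algorithm. First, the payoffs in the sample of each stage are independent with the correct means, given their contexts \citep[Lemma 14]{Auer02}. Second, if $1\le\alpha_t\le\alpha$ for all $t$ and every computed interval contains the expected payoff of its arm, then $R(T)=O(\alpha\sqrt{dT}\ln T)$ \citep[proofs of Theorems 1 and 2]{Xue20}.

At most $KTS$ intervals are computed, so all of them hold with probability at least $1-\delta_0$. Use the better of Proposition~\ref{prop:split}(ii) and Proposition~\ref{prop:single}, and note that $\rho_T\sqrt T=T^{1/p}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:width}}
Almost all payoffs in our instance are zero, so the data reveal only $k$ coordinates of $\theta_*$. Instances of this kind are standard \citep{Bubeck13,Cherapanamjeri22}. The work lies in the choice of the new context.

A context aligned with $\theta_*$ has a large expected payoff, and an estimator can detect the alignment only through the $k$ revealed coordinates. As far as $m$ linear functions can tell, these $k$ coordinates can be imitated by about $m$ of them with larger coefficients. We add noise to the context that occasionally contains such an imitation with the opposite sign, which hides the alignment from all $m$ estimators at once. The context must be chosen independently of the payoffs, so one noise distribution has to work for every list of estimators.

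We write $N=m+b-1$. The first lemma is a version of the $\ell_1$ Lewis weights \citep{Lewis78,Cohen15} in which the weights are bounded below.

\begin{lem}\label{lem:weights}
Let $u_1,\ldots,u_k$ span $\R^D$, where $1\le D\le N$. There are weights $w_i\ge N/k$ with $\sum_iw_i\le2N$ and a positive definite matrix $M$ such that the vectors $v_i=M^{-1/2}u_i/w_i$ satisfy $\norm{v_i}\le1$ and $\sum_iw_iv_iv_i^\top=I_D$.
\end{lem}

\noindent\textbf{Proof.}
Let $M(w)=\sum_iu_iu_i^\top/w_i$, and minimize $\ln\det M(w)+\sum_iw_i$ over $w\in[N/k,\infty)^k$. A minimizer exists, because $\ln\det M(w)\ge\ln\det(\sum_iu_iu_i^\top)-D\ln\max_iw_i$. Take $M=M(w)$ at a minimizer. Then $\sum_iw_iv_iv_i^\top=I_D$ by definition.

The partial derivative of the objective in $w_i$ is $1-\norm{v_i}^2$. It is nonnegative at the minimizer, and it vanishes if $w_i>N/k$. Hence $\norm{v_i}\le1$ and $\sum_iw_i\le N+\sum_iw_i\norm{v_i}^2=N+D$. \hfill$\blacksquare$

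\medskip
The next lemma shows that $N$ randomly chosen coordinates often suffice for the imitation. Weighting a sample by its determinant is the idea behind volume sampling \citep{Derezinski17}.

\begin{lem}\label{lem:sparse}
Let $u_1,\ldots,u_k\in\R^m$ and $\sigma_1,\ldots,\sigma_k\in[-1,1]$. There are weights $w_i\ge N/k$, with sum $W\in[N,2N]$, that have the following property. Draw $i_1,\ldots,i_N$ independently with probabilities $w_i/W$. With probability at least $\frac12e^{-2N}$, there is $y\in\R^N$ such that
\[
\sum_{l=1}^N\frac{y_l}{w_{i_l}}u_{i_l}=\sum_{i=1}^k\sigma_iu_i,\qquad\norm y^2\le\frac{8N^2}{b}.
\]
\end{lem}

\noindent\textbf{Proof.}
If $\sum_i\sigma_iu_i=0$, take $w_i=N/k$ and $y=0$. Otherwise identify the span of the $u_i$ with $\R^D$, where $1\le D\le m$, and apply Lemma~\ref{lem:weights}. The required identity becomes $\sum_ly_lv_{i_l}=f$, where $f=\sum_i\sigma_iw_iv_i\ne0$. For every unit vector $g$, the Cauchy--Schwarz inequality gives $(f^\top g)^2\le W\sum_iw_i(v_i^\top g)^2=W$. Thus $\norm f^2\le W$.

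For independent and identically distributed bounded vectors $X_1,\ldots,X_N\in\R^j$ with $j\le N$,
\begin{equation}\label{eq:det}
\E\det\Big(\sum_lX_lX_l^\top\Big)=\binom Nj\E\big[\det(X_1,\ldots,X_j)^2\big]=\frac{N!}{(N-j)!}\det\E[X_1X_1^\top].
\end{equation}
The first equality is the Cauchy--Binet formula, and the second follows by expanding the two determinants over permutations.

Let $G=\sum_lv_{i_l}v_{i_l}^\top$. Let $G'$ be the same matrix formed from the projections of the $v_{i_l}$ onto the $(D-1)$-dimensional space $f^\perp$, with $\det G'=1$ if $D=1$. Each $v_{i_l}$ has second moment matrix $I_D/W$. Since $N-D+1\ge b$, equation \eqref{eq:det} gives
\[
\E\det G=\frac{N!}{(N-D)!}W^{-D},\qquad\E\det G'=\frac W{N-D+1}\E\det G\le\frac Wb\E\det G .
\]
Let $\mathcal G$ be the event that $\det G>\frac b{2W}\det G'$. Its complement contributes at most half of $\E\det G$. Also $\det G\le(N/D)^D$, because the trace of $G$ is at most $N$. Therefore
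\[
\PP(\mathcal G)\ge\frac12\cdot\frac{N!}{(N-D)!\,N^D}\Big(\frac DW\Big)^D\ge\frac12\cdot\frac{N!}{N^N}\,e^{-W/e}\ge\frac12e^{-2N}.
\]
On $\mathcal G$ the matrix $G$ is invertible, and $y_l=v_{i_l}^\top G^{-1}f$ satisfies $\sum_ly_lv_{i_l}=f$. By Cramer's rule,
\[
\norm y^2=f^\top G^{-1}f=\norm f^2\,\frac{\det G'}{\det G}\le\frac{2W^2}b\le\frac{8N^2}b .
\]
This proves the lemma. \hfill$\blacksquare$

\medskip
Once the alignment is hidden, one of the $m$ predictions could still be correct by chance. Excluding this with a union bound would cost a factor $m$ in the width. Dirichlet's pigeonhole argument avoids the loss.

\begin{lem}\label{lem:pigeon}
Let $Y,Y'\in\R^d$ be independent and identically distributed with $\E\norm Y^2\le2d$, and let $h^1,\ldots,h^m\in\R^d$. With probability at least $4^{-m-1}$, we have $\norm{Y-Y'}\le4\sqrt d$ and every $(Y-Y')^\top h^j$ is at distance less than $d/4$ from an integer multiple of $d$.
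\end{lem}

\noindent\textbf{Proof.}
Divide the circle $\R/d\mathbb Z$ into four half-open arcs of equal length. Partition the ball of radius $2\sqrt d$ into $4^m$ cells, according to the arcs that contain the inner products with $h^1,\ldots,h^m$. By Markov's inequality, $Y$ lies in this ball with probability at least $1/2$. By the Cauchy--Schwarz inequality, $Y$ and $Y'$ lie in the same cell with probability at least $(1/2)^2/4^m$. Both conclusions hold in that case. \hfill$\blacksquare$

\medskip
We now construct the context. Let $\pi$ be the distribution that gives probability $1/2$ to $0$ and probability $1/4$ to each of $\pm1$. Let $C_0=10^8$; we have not tried to optimize constants. For a set $O$ of coordinates, $\sigma_O$ denotes the vector that agrees with $\sigma$ on $O$ and is zero elsewhere.

\begin{lem}\label{lem:core}
Let $k\ge b$ be an integer and let $d\ge C_0k^2N/b$. There is a random vector $\xi\in\R^d$, whose distribution depends only on $(d,k,m,b)$, with the following property.

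Fix a set $O$ of $k$ coordinates, values $\sigma_i\in\{0,\pm1\}$ for $i\in O$, vectors $h^1,\ldots,h^m\in\R^d$ and a function $F:\R^m\to\R$. Independently draw $\sigma_i\sim\pi$ for $i\notin O$, a uniform sign $\lambda$, and $\xi$. Put $x=\lambda\sigma+\xi$. Then each of the events
\begin{align*}
\mathcal E_1&=\Big\{\norm x\le6\sqrt d,\ \ \min_j|x^\top h^j-x^\top\sigma|>d/8\Big\},\\
\mathcal E_2&=\Big\{\norm x\le6\sqrt d,\ \ |F(x^\top h^1,\ldots,x^\top h^m)-x^\top\sigma|>d/8\Big\}
\end{align*}
has probability at least $\big(b/(C_0k)\big)^N$.
\end{lem}

\noindent\textbf{Proof.}
The hypotheses imply $d\ge C_0m$ and $d\ge C_0k^2$. Let $\gamma=\sqrt{N/b}\ge1$ and $\Lambda=2\gamma k/N$. Take a Poisson process of points $(i,\ell)$ in $\{1,\ldots,d\}\times[\frac1{2N},\Lambda]$, with intensity $\mathrm d\ell/(\Lambda\ell^2)$ for each $i$. Give every point an independent standard Gaussian mark $g$, and set
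\[
\xi=\sum_{(i,\ell)}\ell\,g\,e_i ,
\]
where $e_i$ is the $i$-th standard basis vector. The sum of $\ell^2$ over all points has expectation at most $d$.

\emph{Step 1: the noise contains the right coordinates.}
Apply Lemma~\ref{lem:sparse} to the vectors $u_i=(h_i^1,\ldots,h_i^m)$ and the numbers $\sigma_i$, for $i\in O$. With its weights, define
\[
\mathcal R=\{(i,\ell):\ i\in O,\ \gamma/w_i\le\ell\le2\gamma/w_i\}.
\]
This region lies in the domain of the process, because $N/k\le w_i\le2N$. Its part with first coordinate $i$ has intensity $w_i/(2\gamma\Lambda)=w_ib/(4k)$. So its total intensity $\nu$ lies between $Nb/(4k)$ and $N/2$. It contains exactly $N$ points with probability
\[
e^{-\nu}\nu^N/N!\ge e^{-N/2}\big(b/(4k)\big)^N .
\]
Given this, list them in random order as $(i_l,\ell_l)$. The indices $i_l$ are independent with probabilities $w_i/W$, so Lemma~\ref{lem:sparse} applies to them. These points satisfy $\sum_l\ell_l^2\le N\Lambda^2=4k^2/b\le d$. Independently, the points outside $\mathcal R$ satisfy $\sum\ell^2\le2d$ with probability at least $1/2$. Hence, with probability at least
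\begin{equation}\label{eq:positions}
\tfrac14e^{-5N/2}\big(b/(4k)\big)^N,
\end{equation}
the region $\mathcal R$ holds exactly $N$ points, the vector $y$ of Lemma~\ref{lem:sparse} exists, and the sum of $\ell^2$ over all points is at most $3d$. Condition on such a configuration of points. The marks, $\lambda$ and $\sigma_{O^c}$ keep their distributions.

Define $z=\sum_l(y_l/w_{i_l})e_{i_l}$ and $\zeta_l=y_l/(w_{i_l}\ell_l)$, so that $z=\sum_l\ell_l\zeta_le_{i_l}$. Lemma~\ref{lem:sparse} gives
\begin{equation}\label{eq:z}
z^\top h^j=\sigma_O^\top h^j\ \text{ for all }j,\qquad\norm z_1\le\frac kN\sqrt N\norm y\le k\sqrt{\frac{8N}b}\le\sqrt d,\qquad\norm\zeta^2\le\frac{\norm y^2}{\gamma^2}\le8N .
\end{equation}

\emph{Step 2: the marks cancel the revealed coordinates.}
Let $\QQ$ be the measure under which, given $\lambda$, the $N$ marks in $\mathcal R$ have distribution $\mathcal N(-\lambda\zeta,I_N/2)$, while everything else is unchanged. At a vector $g$ of these marks, the ratio of the original density to the new one is
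\[
2^{-N/2}\exp\left(\norm{g+\lambda\zeta}^2-\norm g^2/2\right)\ge2^{-N/2}e^{-\norm\zeta^2},
\]
since $\norm g^2\le2\norm{g+\lambda\zeta}^2+2\norm\zeta^2$. So the conditional probability of any event $\mathcal E$ is at least
\begin{equation}\label{eq:change}
2^{-N/2}e^{-8N}\,\QQ(\mathcal E).
\end{equation}
Under $\QQ$ we have $\xi=-\lambda z+\tilde\xi$. Here $\tilde\xi$ is a centered Gaussian vector with independent coordinates, it is independent of $(\lambda,\sigma)$, and $\E\norm{\tilde\xi}^2\le3d$. Thus
\[
x=\lambda(\sigma_O-z)+Z,\qquad\text{where }Z=\lambda\sigma_{O^c}+\tilde\xi .
\]
By \eqref{eq:z},
\begin{equation}\label{eq:hidden}
x^\top h^j=Z^\top h^j\ \text{ for all }j,\qquad\norm x\le2\sqrt d+\norm Z .
\end{equation}
As $\pi$ is symmetric, $Z$ is independent of $\lambda$. Moreover $\E\norm Z^2\le d/2+3d\le4d$.

\emph{Step 3: the true value remains large.}
We have $x^\top\sigma=\lambda\norm\sigma^2-\lambda z^\top\sigma+\tilde\xi^\top\sigma$. Three estimates control the right side under $\QQ$.
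\begin{itemize}
\item By \eqref{eq:z}, $\big|\E\norm\sigma^2-d/2\big|+|z^\top\sigma|\le k/2+\sqrt d\le d/24$.
\item By Hoeffding's inequality, $\norm\sigma^2$ is within $d/24$ of its mean, except with probability $2e^{-d/288}$.
\item Given $\sigma$, the variable $\tilde\xi^\top\sigma$ is centered Gaussian with variance at most $3d$. So its absolute value is at most $d/24$, except with probability $2e^{-d/3456}$.
\end{itemize}
Since $d\ge C_0m$, it follows that
\begin{equation}\label{eq:truth}
\QQ\left\{|x^\top\sigma-\lambda d/2|>d/8\right\}\le4e^{-d/3456}\le4^{-m-2}.
\end{equation}

\emph{Step 4: both kinds of rule fail.}
A variable with distribution $\pi$ is the difference of two independent variables that are uniform on $\{\pm\frac12\}$. A centered Gaussian vector is also a difference of two independent copies of a centered vector. So $Z$ is distributed as $Y-Y'$, where $Y$ and $Y'$ are independent copies with $\E\norm Y^2=\frac12\E\norm Z^2\le2d$.

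By Lemma~\ref{lem:pigeon} and \eqref{eq:hidden}, with $\QQ$-probability at least $4^{-m-1}$ we have $\norm x\le6\sqrt d$ and every $x^\top h^j$ is at distance more than $d/4$ from both $d/2$ and $-d/2$. Together with \eqref{eq:truth}, this gives
\[
\QQ(\mathcal E_1)\ge4^{-m-1}-4^{-m-2}\ge4^{-m-2}.
\]

For $\mathcal E_2$, the value $\hat r=F(x^\top h^1,\ldots,x^\top h^m)$ is a function of $Z$ by \eqref{eq:hidden}. So, given $Z$, we have $\lambda\hat r\le0$ with probability at least $1/2$. By Markov's inequality, $\norm Z\le4\sqrt d$ with probability at least $3/4$. Outside the event in \eqref{eq:truth}, we have $\lambda x^\top\sigma\ge3d/8$. Hence
\[
\QQ(\mathcal E_2)\ge3/8-4^{-m-2}\ge4^{-m-2}.
\]

Combining these bounds with \eqref{eq:positions} and \eqref{eq:change}, and using $m\le N$, each event has probability at least
\[
\frac1{64}\left(\frac b{16\sqrt2\,e^{21/2}\,k}\right)^N\ge\left(\frac b{C_0k}\right)^N .
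\]
This proves the lemma. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:width}.}
Take $C=2C_0$ and
\[
k=\left\lfloor\min\left\{\frac b{C_0}(4\delta)^{-1/N},\ \sqrt{\frac{bd}{C_0N}}\right\}\right\rfloor .
\]
We have $N\le2m-1$, so $L\ge40m\ge N\ln C_0+\ln4$ and $d\ge C_0Nb$. Both entries of the minimum are therefore at least $b$, and Lemma~\ref{lem:core} applies.

\emph{The instance.}
Use each $e_i$ as a context $\lfloor n/d\rfloor$ times. The number of payoffs is $n'=d\lfloor n/d\rfloor\in[n/2,n]$, and $A\succeq(n/d)I_d$. Draw $\sigma_1,\ldots,\sigma_d$ independently from $\pi$. For a sample $\tau$ with context $e_i$, let
\[
r_\tau=(n'/k)^{1/p}\,\sigma_i\,\chi_\tau ,
\]
where the $\chi_\tau$ are independent Bernoulli variables with mean $k/(2n')$, independent of $\sigma$. Given $\sigma$, the payoffs are independent. Their raw $p$-th moments are at most $1/2$, and their central $p$-th moments are at most $1$. Their means are given by
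\[
\theta_*=\mu\sigma,\qquad\mu=\tfrac12(k/n')^{1/q}.
\]
Since $k\le\sqrt d$ and $n'\ge d^{(q+1)/2}/2$, we have $\norm{\theta_*}\le\mu\sqrt d\le1$.

\emph{The new context.}
Draw $\lambda$ and $\xi$ as in Lemma~\ref{lem:core}, independently of everything else, and let $x=\lambda\sigma+\xi$. The new context is $\bar x=x/(6\sqrt d)$ if $\norm x\le6\sqrt d$, and $\bar x=0$ otherwise. In both cases $\norm{\bar x}\le1$ and $\norm{\bar x}_{A^{-1}}\le\sqrt{d/n}$.

\emph{The error.}
By Markov's inequality, with probability at least $1/2$ no more than $k$ of the $\chi_\tau$ equal one. In that case choose, as a function of $\chi$, a set $O$ of exactly $k$ coordinates that contains the coordinates of those samples. Condition on $\chi$, on $\sigma_O$ and on the random bits of the predictor. This fixes the data, the estimators and the aggregation function, while the $\sigma_i$ with $i\notin O$ remain independent with distribution $\pi$.

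Apply Lemma~\ref{lem:core} with $h^j=\hat\theta^j/\mu$. For a selection rule use $\mathcal E_1$, on which every possible selection fails. For an aggregation rule $F$, use $\mathcal E_2$ with the function $u\mapsto\frac{6\sqrt d}\mu F\big(\frac\mu{6\sqrt d}u\big)$. On the relevant event,
\[
|\hat r(\bar x)-\bar x^\top\theta_*|>\frac\mu{6\sqrt d}\cdot\frac d8\ge\frac{\mu\sqrt n}{48}\norm{\bar x}_{A^{-1}}\ge\frac{\rho_nk^{1/q}}{96}\norm{\bar x}_{A^{-1}} .
\]
After removing the conditioning, this has probability at least $\frac12(b/(C_0k))^N\ge2\delta$.

The pair $(\sigma,\bar x)$ is independent of $\chi$ and of the random bits. So some fixed value of this pair gives an instance and a fixed context for which the same error has probability at least $2\delta$. Validity then forces $\alpha\ge\rho_nk^{1/q}/96$. Finally,
\[
k\ge\frac1{8C_0}\min\left\{b\,\delta^{-1/N},\ \sqrt{bd/m}\right\}
\]
and $1/q\le1/2$, so the theorem holds with $c=1/(96\sqrt{8C_0})$. \hfill$\blacksquare$

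\subsection{Proof of Theorem~\ref{thm:number}}
Note that $\epsilon/2\le1/q\le\epsilon$, and let $C_1$ be large.

For the upper bound, take $m=\lceil4L/(q\ln\kappa)\rceil\le2L$. In Proposition~\ref{prop:split}(i) we then have $\Gamma\le32Le^{2L/m}$. Hence $6\Gamma^{1/q}\le34\sqrt\kappa\,L^{1/q}\le\kappa L^{1/q}$.

For the lower bound, suppose that some $m$-estimator predictor is valid with the stated multiplier. If $m>L/40$, there is nothing to prove. Otherwise the range of $\kappa$ gives $\sqrt d\ge C_1^{2q}L$, so $d\ge Cm^2$. Theorem~\ref{thm:width} with $b=m$ yields
\[
\kappa L^{1/q}\ge c\min\left\{me^{L/(2m)},\ \sqrt d\right\}^{1/q}.
\]
The minimum cannot be $\sqrt d$, because $\kappa L^{1/q}\le d^{1/(2q)}/C_1$ and $C_1>1/c$. Put $u=L/m$. Since $e^{u/4}\ge u/2$,
\[
\kappa\ge c\,(e^{u/2}/u)^{1/q}\ge\frac c2e^{u/(4q)} .
\]
Thus $u\le4q\ln(2\kappa/c)\le8q\ln\kappa$, which means $m\ge L/(8q\ln\kappa)$. \hfill$\blacksquare$

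\subsection{Proof of Theorem~\ref{thm:regret}}
Let $\Gamma=\min\{\delta^{-1/m},\sqrt{d/m}\}\ge1$ and $\Delta=\frac c2\sqrt d\,(\Gamma/T)^{1/q}$, with $c$ from Theorem~\ref{thm:width}. For large $C_2$, the hypotheses give $1/\sqrt T<\Delta\le1/\sqrt d$.

In round $t$, arm $1$ has context $0$ and all other arms have context $e_i$, where $i\equiv t\pmod d$. Let $\theta_*=-\Delta(1,\ldots,1)$, and let every payoff equal its mean. Each arm other than the first is suboptimal by $\Delta$.

Fix a round $t\ge T/2$. Theorem~\ref{thm:width} with $b=1$ gives $\alpha_t\ge c\rho_T\Gamma^{1/q}/\sqrt2$. The current vector $e_i$ has been played at most $T/d$ times. So at every stage, each suboptimal arm has width at least $\alpha_t\sqrt{d/(2T)}\ge\Delta$, while arm $1$ has width zero.

With probability at least $1-KS\delta\ge1/2$, all intervals of this round hold. Then arm $1$ has upper bound $0$, and every suboptimal arm has upper bound at least $-\Delta$. Consider a stage $s$ at which some suboptimal arm is active. The first case of the master algorithm cannot occur, because $\Delta>1/\sqrt T$. If the third case occurs, then $\Delta\le2^{-s}$. Either a suboptimal arm has the largest upper bound, or the largest upper bound is $0$ and no suboptimal arm is dropped. In both situations a suboptimal arm stays active.

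The round therefore ends in the second case, which plays an arm of positive width. Such an arm is suboptimal. Summing over $t\ge T/2$ gives $\E[R(T)]\ge\Delta T/4=\frac c8\Gamma^{1/q}\sqrt d\,T^{1/p}$. \hfill$\blacksquare$

\section{Conclusion and Future Work}
We have determined how many estimators are needed for confidence intervals in linear bandits with heavy-tailed payoffs. In high dimension, the optimal width takes $\Theta(\lceil\epsilon\ln(1/\delta)\rceil)$ of them, and widening the intervals by a factor $\kappa$ saves only a factor $\ln\kappa$. For the interval guarantee of \citet{Xue20}, this confirms that estimators should adapt to the contexts, and it shows that BMM keeps the right number of them for each fixed $\epsilon$.

Two gaps remain in the width for a given $m$. For large $d$, Theorem~\ref{thm:width} with $b=\lceil m^2/L\rceil$ is within a factor $O(\min\{m,L/m\}^{1/q})$ of Proposition~\ref{prop:split}(ii). This factor is constant at both ends of the range of $m$, but not in between. For aggregation rules alone, our bounds place the power of $1/\delta$ between $1/(qm)$ and $2/(qm)$, and we do not know its exact value.

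\end{document}
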